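# Inference Regret under Randomly Ordered Evidence: A Dichotomy for Attractive Pairwise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective classifier must revise its predictions whenever a label is revealed. The known strong-convexity bound on the size of this revision, the *inference regret*, deteriorates as the graph becomes dense or the prior becomes weak. We determine, up to absolute constants, the best bound that depends on neither. We consider $[0,1]$-valued models with convex attractive pairwise potentials, whose labels are arbitrary but arrive in uniformly random order. In every such model, the expected regrets of the first $T$ labels sum to at most $2.1\sqrt T$. For the quadratic potential, the worst case is $\Theta(\log T)$. Our main result is that the quadratic is the only exception. For every other nonconstant convex potential minimized at zero, the worst case over graphs, weights, rescalings of the potential and priors is $\Theta(\sqrt T)$. This includes $|u|^q$ for every $q\ge1$ other than $2$, and the squared hinge on directed graphs, even with unit weights. The examples use large graphs and weak priors. They also settle the effect of a budget. If a fraction $\beta\le1/2$ of the predictions may be overwritten per epoch, the optimal worst-case cumulative regret is $\Theta(\min\{T,\sqrt T/\beta\})$ for every non-quadratic potential, against $O(\log(T)/\beta)$ for the quadratic.

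## 1 INTRODUCTION

Predictions over a network rarely stay current for long. A moderator confirms that an account is fraudulent, or a curator corrects a record, and the predictions for many related items may have to change. A system that cannot afford full inference after each such event needs to know how quickly its stored predictions go stale.

Pujara *et al.* (2015) formalized this question through *inference regret*, the normalized $L^1$ change in the *maximum a posteriori* (MAP) state caused by fixing some variables. Their analysis bounds the regret of one revealed label by $\sqrt{\kappa/n}$, where $n$ is the number of variables and $\kappa=3/2+B\|\mathbf w\|_2/w_p$. Here $\mathbf w$ holds the rule weights, $w_p$ is the weight of the prior, and $B$ grows with the maximum degree. The bound is informative for sparse, well-regularized models. It does not decay with $n$ on dense graphs, and it diverges as $w_p\to0$. They also ask how regret depends on the update budget.

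We study two questions. How much of the guarantee survives if it may not depend on the graph, the weights or the prior? What budget does such a guarantee require? We answer both for attractive pairwise models, which include the collective classification model of Pujara *et al.*, when labels arrive in random order.

Call the expected sum of the first $T$ single-label regrets the *drift*. We show that it never exceeds $2.1\sqrt T$, even for real-valued labels. We then ask which potentials do better. One might expect smooth potentials to do so, or expect the rate for $|u|^q$ to improve gradually as $q\to2$. In fact, once weights and scales are free, every non-quadratic potential has worst-case drift at least $c\sqrt T$, with the same constant $c>0$. For the usual rule that propagates a label along an edge, the rates are as follows.

| Rule | Potential | Worst-case drift |
|---|---|---|
| Squared hinge, undirected graph | $u^2$ | $\Theta(\log T)$ |
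| Squared hinge, directed graph | $\max\{0,u\}^2$ | $\Theta(\sqrt T)$ |
| Linear hinge, undirected or directed | $\lvert u\rvert$ or $\max\{0,u\}$ | $\Theta(\sqrt T)$ |

The lower bound comes from showing that any non-quadratic potential lets MAP inference approximate every monotone function of binary evidence. We use this to build a model in which most predictions trace a sawtooth of period $\Theta(\sqrt T)$. No budgeted schedule can follow it closely, even one that knows the future. The construction needs a weak prior, and we do not bound its size.

### 1.1 RELATED WORK

The regret bound of Pujara *et al.* (2015) builds on collective stability (London *et al.*, 2013). Dickens *et al.* (2021) give stability bounds for more general updates to templated models, and regret bounds for approximating those updates. Stability results for graph-based learning (Belkin *et al.*, 2004; Cortes *et al.*, 2008) depend on regularization or spectral parameters. Our bounds have no such parameters. In exchange, they require attractive potentials and random order.

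Our model class contains minimum cuts (Blum and Chawla, 2001), harmonic functions (Zhu *et al.*, 2003) and $q$-Laplacian interpolation (El Alaoui *et al.*, 2016), each with an arbitrarily weak prior. For harmonic functions, the logarithmic rate follows readily from their random-walk representation and backwards analysis (Seidel, 1993). We regard that case as a baseline. For binary labels, the square-root upper bound comes from the classical bound on the total influence of a monotone function (see O'Donnell, 2014). Real-valued labels need a further argument, because the direction in which a label pushes depends on the other evidence.

The closest precedent for our lower bound is in nonlinear potential theory. Kaufman *et al.* (2003) showed that nonlinear averaging on trees produces harmonic measures for which a union of null sets can have positive measure. Llorente *et al.* (2005) proved a counterpart for the nonlinear Laplacian in the half-plane. We show that, when the network may be chosen freely, monotonicity is the only constraint on its response to binary boundary data. Scellier and Mishra (2023) prove universal approximation for resistor networks with diodes and amplifiers. We use their device of rapidly decreasing weights to obtain feedforward behavior. Our models, however, cannot amplify or invert a signal.

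## 2 PRELIMINARIES

There are $n$ unknown variables, $\mathbf y\in[0,1]^n$.

**Definition 1.** An *attractive model* is an energy

$$E(\mathbf y)\triangleq\sum_i g_i(y_i)+\sum_{e=(i,j)}\varphi_e(y_i-y_j)+\frac{w_p}{2}\|\mathbf y\|_2^2,$$

where $w_p>0$ and all $g_i,\varphi_e:\mathbb R\to\mathbb R$ are convex.

For example, in a hinge-loss Markov random field (Bach *et al.*, 2013), the rule

$$\text{Edge}(i,j)\wedge\text{Label}(i)\Rightarrow\text{Label}(j)$$

contributes $w\max\{0,y_i-y_j\}^q$, with $q\in\{1,2\}$. On an undirected graph, the two groundings of an edge sum to $w|y_i-y_j|^q$. Local features contribute to the $g_i$.

Fix true labels $\mathbf y^*\in[0,1]^n$, which need not be related to the model. For a set $S$ of revealed variables, let $h(S)$ be the unique minimizer of $E$ over $[0,1]^n$ subject to $\mathbf y_S=\mathbf y^*_S$.

**Definition 2.** A *potential* is a convex function $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(0)=0$ that is not identically zero. It is *quadratic* if $\varphi(u)=cu^2$ for all $u$. It is a *hinge power* if $\varphi(u)=a\max\{0,u\}^q+b\max\{0,-u\}^q$ with $q\ge1$. A *$\varphi$-model* is an attractive model whose terms, apart from the prior, have the form

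$$w\,\varphi(\lambda(y_i-y_j))\qquad\text{or}\qquad w\,\varphi(\lambda(y_i-c)),$$

where $w>0$, $\lambda\ne0$ and $c\in[0,1]$ may vary between terms.

The second form is an edge to a node observed at the outset. For hinge powers, $|\lambda|$ can be absorbed into the weight, and the sign of $\lambda$ is the orientation of the edge.

## 3 INFERENCE REGRET UNDER RANDOM ORDER

One label is revealed per epoch, in uniformly random order. Let $S_t$ contain the first $t$ revealed variables.

**Definition 3.** For $1\le T\le n$, the *drift* is

$$\mathfrak D_T\triangleq\mathbb E\sum_{t=1}^T\frac1n\|h(S_t)-h(S_{t-1})\|_1 .$$

Let $\mathfrak D_T(\varphi)$ be its supremum over all $\varphi$-models with $n\ge T$ and all labels.

The $t$-th summand is the inference regret of the $t$-th label, with the earlier labels treated as evidence and the normalization held at $n$. Write $H_T=\sum_{t\le T}1/t$.

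**Theorem 1.** *There is an absolute constant $c>0$ such that, for every potential $\varphi$ and every $T\ge1$:*

1. *if $\varphi$ is quadratic, then $H_T/2\le\mathfrak D_T(\varphi)\le H_T$;*
2. *otherwise, $c\sqrt T\le\mathfrak D_T(\varphi)\le2.1\sqrt T$.*

This section proves everything except the lower bound in part 2, which occupies Sections 4 and 5.

### 3.1 A BOUND FOR ALL ATTRACTIVE MODELS

We start with a standard comparison principle (cf. Murota, 2003).

**Lemma 1.** *Let $\mathbf y$ and $\mathbf y'$ minimize an attractive energy subject to two assignments of the same set $S$. If a closed interval $I$ contains $0$ and $y_i'-y_i$ for all $i\in S$, then it contains $y_v'-y_v$ for all $v$.*

**Proof** Let $\Delta=\mathbf y'-\mathbf y$, and let $\theta$ project each coordinate onto $I$. Put $\mathbf z=\mathbf y'-\theta(\Delta)$ and $\mathbf z'=\mathbf y+\theta(\Delta)$. Both lie in $[0,1]^n$, and on $S$ they agree with $\mathbf y$ and $\mathbf y'$, respectively.

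Each term of $E$ is a convex function of a linear form $\ell(\mathbf y)$, equal to $y_i$ or $y_i-y_j$. The projection is nondecreasing, is 1-Lipschitz and fixes $0$. Hence $\ell(\theta(\Delta))=s\,\ell(\Delta)$ for some $s\in[0,1]$. Applying convexity term by term gives $E(\mathbf z)+E(\mathbf z')\le E(\mathbf y)+E(\mathbf y')$. By uniqueness of the minimizers, $\mathbf z'=\mathbf y'$, so $\theta(\Delta)=\Delta$. ∎

For a function $f$ of sets, let $\partial_if(S)=f(S\cup\{i\})-f(S\setminus\{i\})$. Define the *residual*

$$\rho_i(S)\triangleq y_i^*-h_i(S\setminus\{i\}).$$

Fixing a variable at its current MAP value changes nothing. Lemma 1 therefore shows that

$$\partial_ih_v(S)\text{ lies between }0\text{ and }\rho_i(S).\tag{1}$$

**Proposition 1.** *For every attractive model, every $\mathbf y^*$, every variable $v$ and every $T\le n$,*

$$\mathbb E\sum_{t=1}^T|h_v(S_t)-h_v(S_{t-1})|\le\frac{\pi+1}{2}\sqrt T .$$

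**Proof** By Lemma 1, $h_i(S\setminus\{i\})$ is continuous in the labels, and it does not depend on $y_i^*$. The label vectors for which some residual vanishes thus form a null set. By continuity, we may assume that none vanishes. Let $\sigma_i(S)\in\{-1,1\}$ be the sign of $\rho_i(S)$. It does not depend on whether $i\in S$.

The key observation is that two labels cannot each reverse the other's sign:

$$\partial_j\sigma_i(S)\,\partial_i\sigma_j(S)=0\qquad(i\ne j).\tag{2}$$

To see this, assume without loss of generality that $i,j\notin S$. By Equation 1, revealing $j$ changes $\rho_i$ by at most $|\rho_j(S)|$. Reversing $\sigma_i$ therefore requires $|\rho_j(S)|>|\rho_i(S)|$. Reversing $\sigma_j$ by revealing $i$ requires the opposite inequality.

Now let $S$ contain each variable independently with probability $p\in(0,1)$. Put $\xi_i=\mathbf 1[i\in S]-p$ and $Z=\sum_i\sigma_i\xi_i$. For any $f$, we have $\mathbb E[\xi_if]=p(1-p)\,\mathbb E[\partial_if]$. Hence $\mathbb EZ=0$, and for $i\ne j$,

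$$\mathbb E[\sigma_i\sigma_j\xi_i\xi_j]=p^2(1-p)^2\,\mathbb E[\partial_j\sigma_i\,\partial_i\sigma_j]=0 .$$

So $\mathbb EZ^2=np(1-p)$. Equation 1 gives $|\partial_ih_v|=\partial_i(\sigma_ih_v)$. Since $h_v\in[0,1]$, Cauchy–Schwarz yields

$$\sum_i\mathbb E|\partial_ih_v|=\frac{\mathbb E[(h_v-\tfrac12)Z]}{p(1-p)}\le\frac12\sqrt{\frac{n}{p(1-p)}} .\tag{3}$$

Generate the random order from independent uniform arrival times in $[0,1]$, and let $N$ count the arrivals by time $T/n$. Conditioning on each variable's arrival time shows that the expected movement of $h_v$ in the first $N$ epochs is the integral of the left side of Equation 3 over $0<p<T/n$. This is at most

$$\sqrt n\arcsin\sqrt{T/n}\le\frac\pi2\sqrt T.$$

Any remaining epochs up to $T$ contribute at most $\mathbb E\max\{0,T-N\}=\frac12\mathbb E|N-T|\le\frac12\sqrt T$. ∎

Equation 2 is akin to the local structure of K-matrix complementarity problems (Foniok *et al.*, 2009). The computation of $\mathbb EZ^2$ is an instance of the discrete Skorokhod isometry (see Privault, 2008).

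For comparison, summing the bound of Pujara *et al.* gives $\mathfrak D_T\le T\sqrt{\kappa/n}$, which remains preferable when $\kappa T\ll n$. When a constant fraction of the labels is revealed, it is of order $\sqrt{\kappa T}$, and Proposition 1 removes $\kappa$ entirely.

### 3.2 POTENTIALS WITH SLOWLY VARYING CURVATURE

The logarithmic rate holds under the generalized self-concordance condition of F. Bach (2010). Let $C_\Lambda=(e^\Lambda-1)/\Lambda$, with $C_0=1$.

**Proposition 2.** *Suppose that every $\varphi_e$ in an attractive model is $C^3$, with $|\varphi_e'''|\le\Lambda\varphi_e''$ on $[-1,1]$. Then, for all labels, all $v$ and all $1\le t\le n$,*

$$\mathbb E|h_v(S_t)-h_v(S_{t-1})|\le C_\Lambda/t .$$

**Proof** Assume $\Lambda>0$; the case $\Lambda=0$ follows by taking a limit. Fix $S$ and let $\mathbf y=h(S)$. For $i\in S$, Equation 1 lets us write $h(S\setminus\{i\})=\mathbf y+s\Delta^i$, with $\Delta^i\ge0$ and a single sign $s\in\{-1,1\}$.

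Consider $v\notin S$. Write each edge term at $v$ as $\psi_e(y_u-y_v)$, where $u=u(e)$ is the other endpoint. Put $a_e=y_u-y_v$ and $c_e=\psi_e''(a_e)\ge0$. Neither depends on $i$.

At a MAP state, $\sum_e\psi_e'(y_u-y_v)$ is a subgradient at $y_v$ of the sum of $g_v$, the prior and the indicator of $[0,1]$. That sum is strongly convex. So if $\Delta_v^i>0$, then, with $\delta_e=\Delta_u^i-\Delta_v^i$,

$$0<\sum_es\big(\psi_e'(a_e+s\delta_e)-\psi_e'(a_e)\big)=\sum_e\int_0^{\delta_e}\psi_e''(a_e+s\tau)\,d\tau\le\sum_ec_e\frac{e^{\Lambda\delta_e}-1}{\Lambda}.$$

The last step holds for either sign of $\delta_e$, because $c_ee^{-\Lambda|\tau|}\le\psi_e''(a_e+s\tau)\le c_ee^{\Lambda|\tau|}$. Thus $\sum_ec_e(e^{\Lambda\Delta_u^i}-e^{\Lambda\Delta_v^i})$ is positive when $\Delta_v^i>0$. It is clearly nonnegative when $\Delta_v^i=0$.

As in the Cole–Hopf transformation, set $W_v=\sum_{i\in S}(e^{\Lambda\Delta_v^i}-1)$. Summing over $i$ shows that $\sum_ec_e(W_u-W_v)>0$ whenever $v\notin S$ and $W_v>0$. A positive maximum of $W$ is therefore attained in $S$. For $v\in S$, only the term $i=v$ can be nonzero, so $W\le e^\Lambda-1$ everywhere. Hence $\sum_{i\in S}\Delta_v^i\le C_\Lambda$ for all $v$. Given $S_t$, the last variable revealed is uniform in $S_t$, which completes the proof. ∎

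Taking $\Lambda=0$ gives $\mathfrak D_T(\varphi)\le H_T$ for quadratic $\varphi$.

For the matching lower bound, take any connected graph with no unary terms, let the labels be independent fair bits, and let $w_p\to0$. In the limit, $h(S)$ is the harmonic extension for nonempty $S$, and $h(\emptyset)=0$. So for $i\in S$ we have $\partial_ih_v(S)=\omega_i\,\rho_i(S)$, where $\omega_i$ is the probability that a random walk from $v$ first meets $S$ at $i$. The $\omega_i$ sum to one. Also $\mathbb E|\rho_i(S)|=1/2$, since $y_i^*$ is independent of $h_i(S\setminus\{i\})$. Epoch $t$ thus contributes $1/(2t)$, and some fixed labeling attains at least the average total. This proves part 1 of Theorem 1.

Proposition 2 also explains the scales $\lambda$ in Definition 2. A smooth potential such as $\log\cosh$, used at one fixed scale, has logarithmic drift.

## 4 WHAT NON-QUADRATIC MODELS CAN COMPUTE

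Throughout this section, $\varphi$ is a non-quadratic potential. We identify some elementary operations, show that they generate all monotone functions, and embed the resulting circuits in graphs.

### 4.1 GATES

Let $\mathcal C$ be the set of locally uniform limits of finite sums $\sum_kw_k\varphi(\lambda_ku)$, with $w_k>0$ and $\lambda_k\ne0$.

**Definition 4.** A map $M:\mathbb R^d\to\mathbb R$ is a *gate* if there is $\chi\in\mathcal C$ such that, for every $\mathbf z$, the function $y\mapsto\sum_{j=1}^d\chi(y-z_j)$ has the unique minimizer $M(\mathbf z)$.

Since $\chi$ is convex and minimized at $0$, the value $M(\mathbf z)$ lies between the smallest and largest inputs. Uniqueness then implies that $M$ is continuous. A gate commutes with adding a constant to all its inputs. Finally, replacing $\chi(u)$ by $\chi(u/\delta)$ shows that

$$M_\delta(\mathbf z)\triangleq\delta M(\mathbf z/\delta)$$

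is a gate for every $\delta\ne0$.

**Lemma 2.** *The identity is a gate. Moreover, either the median of three inputs is a gate, or both the midpoint of two inputs and some nonlinear map are gates.*

**Proof** If $\varphi$ is affine on each half-line, then $\varphi(u)+\varphi(-u)$ is a positive multiple of $|u|$. This gives the identity ($d=1$) and the median ($d=3$).

Otherwise, there is $u_0\ne0$ such that $\varphi$ is affine on no neighborhood of $u_0$. Enumerate the nonzero rationals as $\lambda_1,\lambda_2,\dots$. Let $\chi_0(u)=\sum_kw_k\varphi(\lambda_ku)$, with $w_k>0$ small enough for locally uniform convergence. Every open interval contains some $u_0/\lambda_k$, so $\chi_0$ is strictly convex. The even function $\chi_0(u)+\chi_0(-u)$ gives the identity and the midpoint.

At least one of $\chi_0$ and $\chi_0+\varphi$ is not quadratic. Call it $\chi$. It is strictly convex, so it defines a gate for every $d$. Suppose that all these gates are linear. By symmetry and translation equivariance, they are arithmetic means.

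We now follow Gauss's characterization of the normal law (see Teicher, 1961). A convex function has only countably many kinks, so we can choose $u>0$ such that $\chi$ is differentiable at all nonzero rational multiples of $u$. Given positive rationals $a,b$, choose positive integers $k,l$ with $ka=lb$. Take $k$ inputs equal to $-au$ and $l$ inputs equal to $bu$. Their mean is zero, so $k\chi'(au)+l\chi'(-bu)=0$. Equivalently,

$$\frac{\chi'(au)}{au}=\frac{\chi'(-bu)}{-bu}.$$

Thus $\chi'(x)$ is a fixed multiple of $x$ on a dense set, and hence everywhere, by convexity. This makes $\chi$ quadratic, a contradiction. ∎

### 4.2 MONOTONE FUNCTIONS

A *circuit* is a finite acyclic composition of gates, which may also use constants in $[0,1]$.

**Proposition 3.** *Let $F:\{0,1\}^r\to[0,1]$ be nondecreasing in each coordinate. For every $\varepsilon>0$, some circuit computes $F$ within $\varepsilon$ at every point of $\{0,1\}^r$.*

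**Proof** Suppose first that the median is a gate. Setting one of its inputs to $0$ or $1$ gives the minimum or maximum of the other two. Then $F$ is computed exactly by

$$F(\mathbf x)=\max_{\mathbf x'}\min\big(\{F(\mathbf x')\}\cup\{x_j:x_j'=1\}\big).$$

Otherwise, fix a nonlinear gate $M$ with $d$ inputs. Let $X=\{0,1\}^r$, and let $\mathcal K\subset\mathbb R^X$ be the closure of the set of functions computed by circuits. It is compact, and it is closed under applying any gate coordinatewise. It is convex, because the midpoint is a gate. We will show that $\mathcal K$ is cut out by inequalities that each involve at most two coordinates.

*Step 1: if a hyperplane $\{\mathbf z:\boldsymbol\nu\cdot\mathbf z=0\}$ is closed under $M$, then $\boldsymbol\nu$ has at most two nonzero entries.*

Suppose that $\nu_1,\nu_2,\nu_3\ne0$. Given $\mathbf a,\mathbf b\in\mathbb R^d$, apply $M$ to the $d$ vectors

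$$\big(a_j/\nu_1,\ b_j/\nu_2,\ -(a_j+b_j)/\nu_3,\ 0,\dots,0\big),$$

all of which lie in the hyperplane. Since $M(\mathbf 0)=0$,

$$\nu_1M(\mathbf a/\nu_1)+\nu_2M(\mathbf b/\nu_2)=-\nu_3M\big(-(\mathbf a+\mathbf b)/\nu_3\big).$$

This has the form $f_1(\mathbf a)+f_2(\mathbf b)=f_3(\mathbf a+\mathbf b)$. Setting $\mathbf a=\mathbf 0$ or $\mathbf b=\mathbf 0$ gives $f_1=f_2=f_3$. The common function is additive and continuous, hence linear. Then $M$ is linear, a contradiction.

*Step 2: $\mathcal K$ has full dimension.*

For any gate $G$, any vector $\mathbf p$ and any $\delta>0$, applying $G_\delta$ shows that

$$\mathbf p+\delta\mathbf z^j\in\mathcal K\text{ for all }j\quad\Longrightarrow\quad\mathbf p+\delta\,G(\mathbf z^1,\mathbf z^2,\dots)\in\mathcal K.\tag{4}$$

The affine hull $U$ of $\mathcal K$ is a subspace, since $\mathbf 0\in\mathcal K$. Taking $\mathbf p$ in the relative interior of $\mathcal K$ and $\delta$ small in Equation 4 shows that $U$ is closed under $M$.

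If $U\ne\mathbb R^X$, choose a nonzero $\boldsymbol\nu\perp U$ with minimal support $J$. By minimality, every vector that is orthogonal to $U$ and supported in $J$ is a multiple of $\boldsymbol\nu$. The projection of $U$ onto $\mathbb R^J$ is therefore the hyperplane with normal $\boldsymbol\nu$, and it is closed under $M$. Step 1 gives $|J|\le2$. But on one or two points of $X$, the constants and the functions $x_j$ span all functions. This is a contradiction.

*Step 3: tangent inequalities involve at most two coordinates.*

We use the following theorem (Rockafellar, 1970, Theorem 18.8): a full-dimensional closed convex set is the intersection of its tangent half-spaces. A supporting half-space is *tangent* if its boundary is the only supporting hyperplane at some point of the set.

Let $\mathbf p$ be such a point of $\mathcal K$, with outward normal $\boldsymbol\nu$. The convex cone generated by $\mathcal K-\mathbf p$ has closure $\{\mathbf z:\boldsymbol\nu\cdot\mathbf z\le0\}$, so it contains the open half-space. Hence $\boldsymbol\nu\cdot\mathbf z<0$ implies $\mathbf p+\delta\mathbf z\in\mathcal K$ for all small $\delta>0$. By Equation 4 and continuity, the closed half-space is closed under every gate.

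Now let $\mathbf z^1,\dots,\mathbf z^d$ be orthogonal to $\boldsymbol\nu$. Applying $M$ to them gives $\boldsymbol\nu\cdot M(\mathbf z^1,\dots,\mathbf z^d)\le0$. Applying $M_{-1}$ to their negatives gives the reverse inequality. By Step 1, $\boldsymbol\nu$ has at most two nonzero entries.

*Step 4: $F\in\mathcal K$.*

By Step 3, it suffices to match $F$ at any two points $\mathbf x,\mathbf x'$ by a member of $\mathcal K$. If $F(\mathbf x)=F(\mathbf x')$, use a constant. If $F(\mathbf x)>F(\mathbf x')$, monotonicity gives a coordinate $j$ with $x_j=1$ and $x_j'=0$. The function

$$\mathbf z\mapsto F(\mathbf x')+\big(F(\mathbf x)-F(\mathbf x')\big)z_j$$

matches both values, and it is a convex combination of $0$, $1$ and $z_j$. ∎

Step 4 resembles the two-point interpolation theorem of Baker and Pixley (1975), which assumes a majority operation. Here, convexity and rescaling yield the two-point property from any nonlinear gate, however slight its nonlinearity.

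### 4.3 FROM CIRCUITS TO GRAPHS

Consider a circuit with nodes $1,\dots,Q$, each of which applies a gate to constants and earlier nodes. Give node $k$ a label $\ell_k\in\{0,1\}$. For a set $R$ of nodes, define $\operatorname{val}(R)\in[0,1]^Q$ by evaluating the nodes in order, except that each $k\in R$ takes the value $\ell_k$.

**Lemma 3.** *For every such circuit and every $\varepsilon>0$, there is $N_0$ with the following property. For any sizes $N_1,\dots,N_Q\ge N_0$, there is a $\varphi$-model whose variables form blocks of these sizes, with true label $\ell_k$ throughout block $k$, such that*

$$|h_v(S)-\operatorname{val}_k(R)|\le\varepsilon$$

*for every $S$ and every $v$ in block $k$. Here $R$ is the set of blocks that meet $S$. All weights other than $w_p$ equal $1$. If $\varphi$ is a hinge power, all scales equal $\pm1$.*

**Proof** Distances in this proof are in the maximum norm.

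*One variable per node.* We first construct an energy $E_Q$ on $[0,1]^Q$, with rational weights and no prior, such that for every $R$, all minimizers subject to $\mathbf y_R=\boldsymbol\ell_R$ are within $\varepsilon$ of $\operatorname{val}(R)$. We use induction on $Q$, for all $\varepsilon$ at once. The case $Q=0$ is trivial.

Let the last node apply the gate $M$, defined by $\chi$. Choose a finite sum $\tilde\chi(u)=\sum_kw_k\varphi(\lambda_ku)$, with rational weights, that approximates $\chi$ uniformly on $[-1,1]$. For a hinge power we may take $\lambda_k=\pm1$. By compactness and the uniqueness of $M(\mathbf z)$, a good enough approximation and a small enough $\delta\in(0,\varepsilon)$ ensure the following. Whenever $\mathbf z,\mathbf z'\in[0,1]^d$ are within $\delta$, every minimizer of $\sum_j\tilde\chi(y-z_j')$ over $[0,1]$ is within $\varepsilon$ of $M(\mathbf z)$.

Take $E_{Q-1}$ with accuracy $\delta/2$, and set

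$$E_Q=E_{Q-1}+\eta\sum_j\tilde\chi(y_Q-z_j),$$

where the $z_j$ are the variables and constants that feed node $Q$. As $\eta\to0$, every limit point of constrained minimizers of $E_Q$ is, in its first $Q-1$ coordinates, a constrained minimizer of $E_{Q-1}$. There are finitely many $R$, so one small rational $\eta>0$ puts those coordinates within $\delta$ of $\operatorname{val}(R)$ for all $R$. The last coordinate is either fixed to $\ell_Q$ or minimizes the added term. This completes the induction.

Clearing denominators, we may write the energy as a sum $E^\circ$ of unit-weight terms.

*Blocks.* Choose a new small $\delta\in(0,1)$, and $\lambda_0$ such that

$$\gamma\triangleq\varphi(\lambda_0\delta)+\varphi(-\lambda_0\delta)>0.$$

For a hinge power, take $\lambda_0=1$. Replace each node by a block, and add $\varphi(\lambda_0(y_u-y_v))$ for every ordered pair of distinct variables in that block. Place each term of $E^\circ$ on members of the corresponding blocks, using fresh members for each term. This is possible for large $N_0$. Set $w_p=\delta/n$.

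Let $\mu_R$ be the constrained minimum of $E^\circ$. A minimizer, extended to be constant on blocks, is feasible for $S$. So $h(S)$ has energy at most $\mu_R+\delta$.

Suppose that two members of a block differ by more than $2\delta$ in $h(S)$. Every other member then differs from one of them by more than $\delta$, so the energy is at least $(N_0-2)\gamma$. We rule this out by taking $(N_0-2)\gamma>1+\max E^\circ$.

Select one member from each block, choosing a revealed one if there is one. Their values form a vector $\mathbf z$ with $\mathbf z_R=\boldsymbol\ell_R$. By uniform continuity of the terms, $E^\circ(\mathbf z)\le\mu_R+o(1)$ as $\delta\to0$, uniformly in $S$ and the block sizes. By compactness, for small $\delta$ the vector $\mathbf z$ is within $\varepsilon$ of a constrained minimizer. Every variable is then within $2\varepsilon+2\delta$ of its target. Taking $\delta\le\varepsilon$ and replacing $\varepsilon$ by $\varepsilon/4$ finishes the proof. ∎

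If $\varphi$ is even, one term per unordered pair suffices within a block, with $\gamma$ halved. For $|u|^q$, the model therefore lives on a simple, unweighted, undirected graph. For $\max\{0,u\}^q$, it lives on an unweighted directed graph. In both cases some nodes are observed at the outset, possibly with fractional values.

## 5 BUDGETED INFERENCE

**Definition 5.** A *schedule* publishes $\mathbf y^0=h(\emptyset),\mathbf y^1,\dots,\mathbf y^T\in[0,1]^n$, with $\mathbf y^t$ equal to $\mathbf y^*$ on $S_t$. A *revision* is a change to the published value of an unrevealed variable. Let $\beta=m/n$ for an integer $1\le m\le n$. The schedule has *budget* $\beta$ if it makes at most $m$ revisions per epoch. It has *amortized budget* $\beta$ if it makes at most $mT$ in total. Its *cumulative regret* is

$$\mathfrak R_T\triangleq\mathbb E\sum_{t=1}^T\frac1n\|\mathbf y^t-h(S_t)\|_1 .$$

Every activation algorithm of Pujara *et al.* defines a schedule. A schedule may also use arbitrary values, unlimited computation and knowledge of the entire order.

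Two simple schedules give upper bounds. Let $k=\lceil1/\beta\rceil$. The first runs full inference every $k$ epochs, and has amortized budget $\beta$. The second splits the variables into $k$ groups of size at most $m$, and copies the current MAP values into one group per epoch, in rotation. It has budget $\beta$, although it saves only revisions and not computation.

In both schedules, each movement of a MAP coordinate goes unpublished for at most $k-1$ epochs. The triangle inequality gives $\mathfrak R_T\le\mathfrak D_T/\beta$. Hence

$$\mathfrak R_T\le\min\{T,\ 2.1\sqrt T/\beta\}\tag{5}$$

for every attractive model, and $\mathfrak R_T\le H_T/\beta$ when the pairwise terms are quadratic.

### 5.1 A MATCHING LOWER BOUND

**Theorem 2.** *There are absolute constants $c>0$ and $T_0$ such that, for every non-quadratic potential $\varphi$ and every $T\ge T_0$, some $\varphi$-model with binary true labels satisfies both of the following under random order.*

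1. *Its drift is at least $c\sqrt T$.*
2. *Every schedule with budget $\beta\le1/2$, or with amortized budget $\beta\le1/500$, has*
$$\mathfrak R_T\ge c\min\{T,\ \sqrt T/\beta\}.$$

*All weights other than $w_p$ equal $1$. If $\varphi$ is a hinge power, all scales equal $\pm1$.*

**Proof** *The model.* Let $L=4\lceil\sqrt T\rceil$ and $\varepsilon=1/T$. We take $T_0$ large enough that $\varepsilon\le1/(4L)$.

Create $J$ *positive* nodes, each of which has label $1$ and copies the constant $0$. Create $J$ *negative* nodes, each of which has label $0$ and copies the constant $1$. Let $A^+$ count the positive nodes with value $1$, and let $A^-$ count the negative nodes with value $0$. The function

$$F=\min\Big\{1,\ \max\big\{0,\ A^+/L-\lfloor A^-/L\rfloor\big\}\Big\}$$

is nondecreasing in these $2J$ binary values. By Proposition 3, some circuit computes it within $\varepsilon/2$. Add $6J$ *follower* nodes that copy the circuit's output. Give the followers and the internal nodes label $0$.

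Apply Lemma 3 with accuracy $\varepsilon/2$. Use blocks of size $N_0$ for internal nodes and size $N$ for all others. We choose $J$ large in terms of $T$, and choose $N$ last, much larger than the total size of the internal blocks.

*A good event.* With probability arbitrarily close to one, the first $T$ revealed variables lie in distinct blocks, none of them internal. Their types are arbitrarily close in total variation to independent draws that are positive, negative or follower with probabilities $1/8$, $1/8$ and $3/4$.

Let $A_t^\pm$ and $F_t$ be the values at epoch $t$. For the independent draws, Kolmogorov's inequality gives

$$\Pr\Big[\max_{t\le T}|A_t^+-A_t^-|>L/4\Big]\le\frac{T/4}{(L/4)^2}\le\frac14 .$$

Also, $\Pr[A_T^+<T/10]\to0$ as $T\to\infty$. So, with probability at least $1/2$, all of the following hold in our model:

- $|A_t^+-A_t^-|\le L/4$ for all $t\le T$;
- $A_T^+\ge T/10$;
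- at least $0.7n$ variables remain unrevealed and satisfy $|h_v(S_t)-F_t|\le\varepsilon$ for all $t\le T$.

The variables in the last item are those in follower blocks that miss $S_T$. Call them *free*. Fix any order in this event. It suffices to prove the bounds for that order.

*Ramps.* Let $\tau_a$ be the epoch at which $A^+$ reaches $a$. If $a\bmod L\in[L/4,3L/4)$, then $\lfloor A^-_{\tau_a}/L\rfloor=\lfloor a/L\rfloor$, and so

$$F_{\tau_a}=(a\bmod L)/L.\tag{6}$$

These values of $a$ form *ramps* of $L/2$ consecutive integers. At least $\lfloor T/(10L)\rfloor\ge T/(20L)$ ramps are completed by epoch $T$. Along each one, $F$ rises by $1/2-1/L\ge1/4$. Therefore

$$\sum_{t=2}^T\big(|F_t-F_{t-1}|-2\varepsilon\big)\ge\frac{T}{80L}-2=\Omega(\sqrt T).\tag{7}$$

Every free variable moves at least this much, which proves part 1.

*Small budgets.* Suppose that the amortized budget is $\beta\le1/500$. This includes schedules with budget $\beta$ per epoch. Put

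$$k=\min\{L/4,\ \lfloor1/(500\beta)\rfloor\}\ge1 .$$

Each ramp contains at least $L/(8k)$ disjoint *runs* of $2k$ consecutive integers. The run starting at $a$ occupies the epochs in $(\tau_a,\tau_{a+2k-1}]$, and these intervals are disjoint. The number of pairs consisting of a free variable and a run is at least

$$0.7n\cdot\frac{T}{20L}\cdot\frac{L}{8k}\ge\frac{nT}{250k}.$$

The schedule makes at most $\beta nT\le nT/(500k)$ revisions. So for at least $nT/(500k)$ pairs, the variable is not revised during the run.

Consider such a pair. By Equation 6, for each $0\le j<k$, the variable's errors at epochs $\tau_{a+j}$ and $\tau_{a+j+k}$ sum to at least $k/L-2\varepsilon\ge k/(2L)$. The pair thus contributes error at least $k^2/(2L)$. Summing over pairs and dividing by $n$, the cumulative regret is at least

$$\frac{Tk}{1000L}=\Omega\big(\min\{T,\sqrt T/\beta\}\big).$$

*Large budgets.* Suppose that the budget per epoch is $\beta\in(1/500,1/2]$. At each epoch $t$, at least $0.2n$ free variables are not revised. The regrets at epochs $t-1$ and $t$ therefore sum to at least $0.2(|F_t-F_{t-1}|-2\varepsilon)$. By Equation 7, the cumulative regret is $\Omega(\sqrt T)$, which is $\Omega(\sqrt T/\beta)$ in this range. ∎

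For $T<T_0$, a model with $n=T$, no edges and all labels equal to $1$ has drift $1$. After decreasing $c$, this completes the proof of Theorem 1.

Theorem 2 shows that Equation 5 is tight for each non-quadratic potential separately. The practical difference from the quadratic case is large. With quadratic potentials, $O(\log T)$ runs of full inference keep the mean regret per epoch below any fixed positive constant. With any other potential, there are models on which $\sqrt T$ runs, however they are timed, leave it above an absolute constant.

### 5.2 THE ROLE OF THE ASSUMPTIONS

*Random order is needed.* Take a path with quadratic potentials and alternating labels, and reveal it from one end, which is a breadth-first order. As $w_p\to0$, every label after the first flips all remaining predictions. The first $T$ regrets sum to $\Omega(T)$.

*Attractiveness is needed.* Let $\varphi$ be non-quadratic, and also allow terms $\varphi(\lambda(y_i+y_j-1))$. These implement the operation $z\mapsto1-z$, to which the proof of Lemma 3 applies as it does to the identity. Every Boolean function is a monotone function of its inputs and their negations. We may therefore replace $F$ above by the parity of $A^++A^-$. It flips with probability close to $1/4$ in each epoch, so the drift is $\Omega(T)$.

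*Linear hinges need only small graphs.* Take $\varphi(u)=|u|$ on a star with $n\ge2T$, $w_p<1/n$ and independent fair labels. With probability at least $1/2$, the center stays unrevealed. In that case, all unrevealed variables equal $1$ when the revealed ones outnumber the revealed zeros, and equal $0$ otherwise. A simple random walk crosses between $0$ and $1$ an expected $\Omega(\sqrt T)$ times in $T$ steps. So some labeling has drift $\Omega(\sqrt T)$.

## 6 CONCLUSION

We have determined the best bounds on inference regret that are independent of the graph, the weights and the prior, for attractive pairwise models with labels in random order. The results are: (1) a drift bound of $2.1\sqrt T$ for all such models; (2) a dichotomy in which, when weights and scales are free, the quadratic potential has drift $\Theta(\log T)$ and every other potential has drift $\Theta(\sqrt T)$; and (3) a tight relation between budget and cumulative regret for every non-quadratic potential, whose lower bound applies to any activation strategy.

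Two questions remain. Our general construction relies on compactness, and it would be useful to know how large a graph must be before $|u|^q$ behaves differently from $u^2$, as $q\to2$. Also, the schedules that attain our upper bounds use exact MAP values. We do not know which models allow the same rates when each update re-optimizes only the activated variables.

## References

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

S. H. Bach, B. Huang, B. London, and L. Getoor. Hinge-loss Markov random fields: Convex inference for structured prediction. In *UAI*, 2013.

K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143, 1975.

M. Belkin, I. Matveeva, and P. Niyogi. Regularization and semi-supervised learning on large graphs. In *COLT*, 2004.

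A. Blum and S. Chawla. Learning from labeled and unlabeled data using graph mincuts. In *ICML*, 2001.

C. Cortes, M. Mohri, D. Pechyony, and A. Rastogi. Stability of transductive regression algorithms. In *ICML*, 2008.

C. Dickens, C. Pryor, E. Augustine, A. Miller, and L. Getoor. Context-aware online collective inference for templated graphical models. In *ICML*, 2021.

A. El Alaoui, X. Cheng, A. Ramdas, M. J. Wainwright, and M. I. Jordan. Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. In *COLT*, 2016.

J. Foniok, K. Fukuda, B. Gärtner, and H.-J. Lüthi. Pivoting in linear complementarity: Two polynomial-time cases. *Discrete & Computational Geometry*, 42, 2009.

R. Kaufman, J. G. Llorente, and J.-M. Wu. Nonlinear harmonic measures on trees. *Annales Academiæ Scientiarum Fennicæ Mathematica*, 28:279–302, 2003.

J. G. Llorente, J. J. Manfredi, and J.-M. Wu. $p$-Harmonic measure is not additive on null sets. *Annali della Scuola Normale Superiore di Pisa (5)*, 4:357–373, 2005.

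B. London, B. Huang, B. Taskar, and L. Getoor. Collective stability in structured prediction: Generalization from one example. In *ICML*, 2013.

K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

N. Privault. Stochastic analysis of Bernoulli processes. *Probability Surveys*, 5, 2008.

J. Pujara, B. London, and L. Getoor. Budgeted online collective inference. In *UAI*, 2015.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

B. Scellier and S. Mishra. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063, 2023.

R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*. Springer, 1993.

H. Teicher. Maximum likelihood characterization of distributions. *Annals of Mathematical Statistics*, 32, 1961.

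X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.
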